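\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{FedTW: Communication-Efficient Federated Learning without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence bounds for quantized federated learning (FL), including the one behind the descending quantization scheme FedDQ, are driven by the smoothness constant $L$ of the loss. Later work replaced the model dimension in the communication cost by a Hessian trace, but the numbers of rounds and samples still grow with the largest Hessian eigenvalue. In this paper, we show that smoothness can be dropped altogether. It is enough that the Laplacian of the loss, i.e., the signed sum of its Hessian eigenvalues, is at most $H$. Individual eigenvalues may be unbounded in both directions. We propose a tilted random walk named FedTW which, from an initial gap $D$ and with gradient variance $\sigma^2$, finds a point with gradient norm at most $\epsilon$ in $\tilde{\mathcal O}(HD/\epsilon^2)$ rounds, using $\mathcal O(1+\sigma^2/(n\epsilon^2))$ stochastic gradients per round on each of $n$ clients. A client uploads polylogarithmically many bits per round. None of these quantities depends on $L$ or on the dimension. A lower bound for arbitrary randomized protocols shows that the rounds, the samples and the total bit volume are simultaneously optimal up to logarithmic factors.
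\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{fedavg}, many clients train one model through a server, and the uplink is often the scarce resource. Quantization reduces the load, either with a fixed bit-length \cite{fedpaq} or with one that changes during training \cite{adaquant}. Qu, Song and Tsui \cite{feddq} bounded the convergence error of quantized FL in terms of the ranges of the model updates, and derived the descending scheme FedDQ from this bound. Their theorem assumes an $L$-smooth loss on $\R^d$. The number of rounds and samples it requires grows with $L$, and the message length grows with $d$.

Both factors have been studied since. For general smooth losses, compressed methods can reach the optimal sample complexity $LD\sigma^2/\epsilon^4$ \cite{huang,arjevani}, where $D$ is the initial gap, $\sigma^2$ the gradient variance and $\epsilon$ the target gradient norm. With shared random projections, $d$ can be replaced by an effective dimension. It is defined through the trace of a matrix that dominates the Hessian \cite{core,decomfl}, or through the sum of the absolute Hessian eigenvalues \cite{core,safl}. The weakest conditions of this kind that we know come from zeroth-order optimization, where pointwise bounds on the trace norm \cite{tracenorm} or on the sum of the positive eigenvalues \cite{peng} are used. Each of these bounds contains $L$, or a quantity at least as large as the top Hessian eigenvalue. Outside the smooth class, one either bounds the Hessian norm through the gradient norm \cite{clip} or accepts a relaxed notion of stationarity \cite{nonsmooth,scaling}.

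In this paper, we remove the top eigenvalue from the analysis and keep the usual notion of stationarity. Our only curvature assumption is $\Delta f=\operatorname{tr}\nabla^2f\le H$. Every $L$-smooth loss satisfies it with some $H\le Ld$, but $L/H$ can be arbitrarily large or infinite. To our knowledge, the resulting guarantee is new even for one machine with exact gradients.

Our contributions are the following.\\
1) We prove a convergence bound for quantized FL in which neither $L$ nor $d$ appears (Theorem 1).\\
2) We derive a scheme named FedTW. Up to logarithms, it has the rate of unquantized mini-batch SGD with $H$ in place of $L$, and its messages have polylogarithmic length.\\
3) We show that no protocol can save more than logarithmic factors in rounds, samples or bits (Theorem 2), and that SGD and its usual variants cannot attain this rate (Proposition 1).

\section{Preliminaries}

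\subsection{Federated Learning}
There are $n$ clients, and the loss is $f=\frac1n\sum_{i=1}^nf_i$ on $\R^d$. Training starts from a model $Y_0$ with $f(Y_0)-f^*\le D$, where $f^*=\inf f$. In each of $K$ rounds, every client evaluates $\tau$ stochastic gradients and uploads a message. A point $X$ is $\epsilon$-stationary if $\|\nabla f(X)\|\le\epsilon$. The symbol $\Delta$ always denotes the Laplacian, and $\tilde{\mathcal O}$ hides logarithms that involve neither $L$ nor $d$.

For local SGD with step size $\eta$ and $s_m^i$ quantization bins, \cite[Theorem 1]{feddq} bounds the mean squared gradient norm by
\begin{align}
&\frac{Ld}{n^2\eta K\tau}\sum_{m,i}\Big(\frac{range_m^i}{s_m^i}\Big)^2+\frac{2D}{\eta K\tau}\nonumber\\
&\quad+\frac{\eta^2\sigma^2(n+1)(\tau-1)L^2}{n}+\frac{\eta\sigma^2L}{n}.\label{old}
\end{align}
The proof requires $\eta L\tau\le1$. Hence, even without quantization and with the best $\eta$, the bound is at least of order
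\begin{align}
\frac{LD}{K}+\sqrt{\frac{LD\sigma^2}{nK\tau}},\label{oldrate}
\end{align}
which is the rate of mini-batch SGD \cite{ghadimi}.

\subsection{Projected Uniform Quantization}
As in \cite{core,decomfl}, the clients and the server share a source of randomness. Equivalently, the server broadcasts the random vectors, since only the uplink is counted.

The quantizer has a radius $G$, a resolution $\alpha$ and a size $J$. Each use draws fresh independent vectors $Z_0,\dots,Z_J\sim\mathcal N(0,I_d)$, common to all clients. A client holding $g_i\in\R^d$ first computes the projection $\tilde g_i$ of $g_i$ onto the ball of radius $G$. For each $j$, it clips $\langle\tilde g_i,Z_j\rangle$ to $[-G^2/\alpha,G^2/\alpha]$, rounds it toward zero to a multiple of $\alpha$, and uploads the result $c_{ij}$. The message length is
\begin{align}
(J+1)\big\lceil\log_2(2G^2/\alpha^2+1)\big\rceil\ \text{bits}.\label{length}
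\end{align}
The server forms $c=(c_0,\dots,c_J)$ with $c_j=\frac1n\sum_ic_{ij}$.

\section{Intuitive and Theoretical Analysis}
We first explain informally where $L$ enters and how it can be avoided. We then give the formal statements.

\subsection{Intuitive Analysis}
The scheme rests on two observations.

1) On a quadratic with Hessian $A$, a step $-\eta g$ has second-order cost $\frac{\eta^2}2g^\top Ag$. A sketched step $-\eta\langle g,Z\rangle Z$ has expected cost $\frac{\eta^2}2(\|g\|^2\operatorname{tr}A+2g^\top Ag)$. Both involve the top eigenvalue. A step $\pm\eta Z$ has expected cost exactly $\frac{\eta^2}2\operatorname{tr}A$, however the sign is chosen. The gradient should therefore only bias the sign. Such steps are used in the Barker proposal for sampling \cite{barker} and in FeedSign \cite{feedsign}.

2) For a general loss, a biased sign gains in proportion to the gradient of a Gaussian average of $f$, whereas the clients observe the gradient of $f$ itself. Without smoothness the two can be far apart. We show that, after a random walk of exponentially distributed duration, a large discrepancy implies that the random steps alone lower the loss by a comparable amount. If the bias is small enough, this decrease pays for the discrepancy.

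The estimate behind the second point is a variant of the logarithmic Caccioppoli inequality for positive supersolutions \cite{moser}. An exponential random variable is also used in \cite{scaling}, to obtain an exact descent identity along a ray.

\subsection{Theoretical Analysis}
We make the following assumptions.\\
\textbf{Assumption 1.} \textit{The $f_i$ are locally Lipschitz, and $\Delta f\le H$ in the sense of distributions, where $H>0$. For $f\in C^2$, this means $\operatorname{tr}\nabla^2f(X)\le H$ for all $X$.}\\
\textbf{Assumption 2.} \textit{Each stochastic gradient of client $i$ uses fresh independent randomness, has mean $\nabla f_i(X)$, and has mean squared error at most $\sigma^2$.}\\
\textbf{Assumption 3.} \textit{$\frac1n\sum_i\|\nabla f_i(X)-\nabla f(X)\|^2\le\zeta^2$.}

The gradients exist almost everywhere. This suffices, because all our query points have densities. Identically distributed data correspond to $\zeta=0$.

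Given a step size $\eta>0$ and a level $M>0$, set
\begin{align}
&\lambda=\ln\Big(4e\Big(1+\frac{M}{H\eta^2}\Big)\Big),\quad\kappa=\frac1{3\lambda},\quad\beta=\lambda\eta H,\nonumber\\
&J=\lceil4\lambda\rceil,\quad\alpha=\frac{\beta e^{-\lambda}}{J+1},\quad G=\frac{4(\beta+2\varsigma)^2}{\beta},\label{param}
\end{align}
where $\varsigma^2=\sigma^2/\tau+\zeta^2$. Round $m=0,\dots,K-1$ begins with the shared random move
\begin{align}
X_m=Y_m+\eta\sqrt{U_m}\,Z'_m,\label{move}
\end{align}
where $U_m$ is exponential with mean one and $Z'_m\sim\mathcal N(0,I_d)$, independently. Client $i$ averages $\tau$ stochastic gradients at $X_m$ into $g_i$ and applies the quantizer. The server computes
\begin{align}
\rho(c)=\beta+2\Big(\frac1J\sum_{j=1}^Jc_j^2\Big)^{1/2},\quad\psi(c)=\Big[\frac{\kappa c_0}{\rho(c)}\Big]_{-1}^{1},\label{tilt}
\end{align}
where the bracket denotes clipping to $[-1,1]$. It draws a sign $\xi_m\in\{-1,1\}$ with mean $\psi(c)$ and broadcasts it. Everyone then sets
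\begin{align}
Y_{m+1}=X_m-\eta\,\xi_mZ_0.\label{update}
\end{align}

\noindent\textbf{Theorem 1.} \textit{Under Assumptions 1--3, for all $K,\tau\ge1$,
\begin{align}
&\frac1K\sum_{m=0}^{K-1}\E\big[\|\nabla f(X_m)\|\,\mathbf 1\{f(X_m)\le f^*+M\}\big]\nonumber\\
&\qquad\le\mathcal B:=\frac{18\lambda D}{\eta K}+58\lambda\eta H+\frac{8\sigma}{\sqrt{n\tau}},\label{main}
\end{align}
and for every $m<K$,
\begin{align}
\Prob\big(f(X_m)>f^*+M\big)\le\frac{\eta K\mathcal B}{18\lambda M}.\label{level}
\end{align}
Each uploaded message has $\mathcal O(\lambda^2+\lambda\log(1+\varsigma/\beta))$ bits.}

For the converse, we allow any randomized protocol of the following form. There are $N$ time steps. In each step, every client evaluates one stochastic gradient at a point of its choice. After any step there may be a communication round, in which the clients write bits on a public board. The board and the public randomness determine whether a round takes place, who writes next, and when the round ends. There are at most $K$ rounds and $B$ bits in total, allocated in any way. The output may come from the server or from a client. FedDQ and our scheme are of this form, with $N=K\tau$.

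\noindent\textbf{Theorem 2.} \textit{There are absolute constants $c_*,C_*>0$ with the following property. Let $L\in(0,\infty]$ and $\mu=C_*\ln(2+nN+HD/\epsilon^2)$, and put
\begin{align*}
\Lambda=\min\{L,H/\mu^2\},\quad T=\Lambda D/\epsilon^2,\quad S=\sigma^2/\epsilon^2 .
\end{align*}
Assume $d\ge\mu^2$, $T\ge C_*$ and $1\le N\le c_*TS$. If a protocol outputs an $\epsilon$-stationary point with probability at least $2/3$ for every $L$-smooth problem with gap at most $D$ that satisfies Assumptions 1--3 with $\zeta=0$, then
\begin{align}
K\ge c_*T,\qquad nN\ge c_*TS,\qquad B\ge c_*\frac{T^2S}{N}.\label{lower}
\end{align}}

Some upper limit on $N$ is necessary, since a client with enough samples can solve the problem alone. Both theorems are proved in the Appendix.

\section{Design and Convergence Proof}
\subsection{Design of the Tilted Walk}
FedTW runs (\ref{move})--(\ref{update}) with
\begin{align}
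\eta=\sqrt{D/(HK)},\qquad M=30D,\label{design}
\end{align}
and outputs $\hat X=X_m$ for a uniformly random $m<K$. Then $\lambda=\ln(4e(1+30K))$ and $\beta=\lambda\sqrt{HD/K}$. The batch size is chosen so that
\begin{align}
\sigma/\sqrt{n\tau}\le\beta.\label{batch}
\end{align}
In this case $\varsigma/\beta\le\sqrt n+\zeta/\beta$, so a client uploads
\begin{align*}
\mathcal O\big(\log(2K)\,\log(2nK+\zeta/\beta)\big)
\end{align*}
bits per round. The server broadcasts one bit. Heterogeneity affects only the message length, and only through a logarithm.

\subsection{Convergence Proof}
Under (\ref{design}) and (\ref{batch}) we have $\mathcal B\le84\beta$, and the right side of (\ref{level}) is at most $84/540<1/6$. Markov's inequality applied to (\ref{main}) gives
\begin{align}
\Prob\Big(\|\nabla f(\hat X)\|\le504\,\lambda\sqrt{HD/K}\Big)\ge\frac23.\label{prob}
\end{align}

Now let $K$ and $\tau$ be arbitrary. We run FedTW with
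\begin{align*}
K'=\max\big\{1,\min\{K,\lfloor\sqrt{nK\tau HD}/\sigma\rfloor\}\big\}
\end{align*}
rounds and batch size $\tau\lfloor K/K'\rfloor\ge K\tau/(2K')$. If $K'>1$, then (\ref{batch}) holds because $\lambda^2\ge2$. If $K'=1$, the output $X_0$ does not depend on the samples, so (\ref{prob}) holds for every $\sigma$. Thus, with probability at least $2/3$,
\begin{align}
\|\nabla f(\hat X)\|^2=\mathcal O\bigg(\log^2(2K)\bigg(\frac{HD}K+\sqrt{\frac{HD\sigma^2}{nK\tau}}\bigg)\bigg).\label{rate}
\end{align}
Up to the logarithm, this is (\ref{oldrate}) with $H$ in place of $L$.

To compare with Theorem 2, let $\zeta=0$ and $\epsilon\le\min\{\sigma,\sqrt{HD}\}$. Take the least $K$ with $504\beta\le\epsilon$, so that $K=\tilde{\mathcal O}(HD/\epsilon^2)$ and $\beta=\Theta(\epsilon)$. Given $N\ge K$ samples per client, put $\tau=\lfloor N/K\rfloor$. Condition (\ref{batch}) requires only $n'=\lceil\sigma^2/(\tau\beta^2)\rceil$ active clients. For $N\le HD\sigma^2/\epsilon^4$, the total samples and bits are therefore
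\begin{align}
n'N=\tilde{\mathcal O}\Big(\frac{HD\sigma^2}{\epsilon^4}\Big),\qquad B=\tilde{\mathcal O}\Big(\frac{H^2D^2\sigma^2}{N\epsilon^6}\Big).\label{cost}
\end{align}
For every $L\ge H$, including $L=\infty$, all three resources match (\ref{lower}) up to logarithms. FedTW uses the same bit-length in every round. So, in the worst case over this class, neither an ascending nor a descending schedule can gain more than a polylogarithmic factor.

\section{Comparisons and Discussions}
\subsection{Comparison with Existing Schemes}
Table~\ref{tab} lists the guarantees. To certify accuracy $\epsilon$ through (\ref{old}) at one or more bits per coordinate, a client must upload $\Omega(dLD/\epsilon^2)$ bits. In FedTW it uploads $\tilde{\mathcal O}(HD/\epsilon^2)$ bits. Since $H\le Ld$, this volume is never worse, up to logarithms. The rounds and samples improve by the factor $L/H$, again up to logarithms.

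\begin{table}[t]
\caption{Guarantees for $\zeta=0$ and $n\le\sigma^2/\epsilon^2$, up to constants and logarithms}
\label{tab}
\centering
\begin{tabular}{c|c|c|c}
\hline
Scheme&Rounds&Samples&Message\\
\hline
FedDQ \cite{feddq}&$\ge LD/\epsilon^2$&$\ge LD\sigma^2/\epsilon^4$&$\ge d$ bits\\
SGD \cite{ghadimi}&$LD/\epsilon^2$&$LD\sigma^2/\epsilon^4$&$d$ reals\\
DeComFL \cite{decomfl}&$LD/\epsilon^2$&$LD\sigma^2/\epsilon^4$&$d_{\rm eff}$ reals\\
FedTW&$HD/\epsilon^2$&$HD\sigma^2/\epsilon^4$&polylog bits\\
\hline
\multicolumn{4}{l}{$d_{\rm eff}$: effective rank of a matrix dominating the Hessian locally.}
\end{tabular}
\end{table}

This factor is unbounded. For example, add to a smooth loss the repulsive penalty $D(1+\|y\|^2/\delta^2)^{-1/2}$, where $y$ consists of three of the coordinates. The penalty lies in $[0,D]$, and its Laplacian is $-3D\delta^{-2}(1+\|y\|^2/\delta^2)^{-5/2}<0$. Its radial second derivative at $\|y\|=\delta$ is $2^{-5/2}D/\delta^2$. As $\delta\to0$, the top eigenvalue diverges, and so do the trace norm and the sum of the positive eigenvalues. The bound (\ref{rate}) holds uniformly in $\delta$.

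The gain cannot be obtained by a sharper analysis of SGD. A method started at the origin is \emph{zero-respecting} \cite{arjevani} if it moves only in coordinates where it has seen a nonzero stochastic gradient. This includes local SGD, momentum, clipping and Adam, with or without sparsification.

\noindent\textbf{Proposition 1.} \textit{Let $\epsilon\le c_*\min\{\sigma,\sqrt{LD}\}$. For every $H>0$, in a sufficiently large dimension, there is an $L$-smooth problem with gap at most $D$ that satisfies Assumptions 1--3 with $\zeta=0$ and on which every zero-respecting method needs $\Omega(LD\sigma^2/\epsilon^4)$ samples.}

\subsection{Scope of the Results}
When $H>L$, FedTW does not improve the rounds or samples in (\ref{oldrate}). In particular it does not for convex losses, whose Hessian trace is at least the top eigenvalue. Theorem 2 shows that no method can do so by more than logarithms: rounds and samples are governed by $\min\{L,H\}$.

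The guarantee (\ref{rate}) holds with constant probability, whereas (\ref{old}) bounds a mean square. FedTW spends its $\tau$ gradients on a mini-batch, not on local steps, and it needs upper bounds on $H$, $D$, $\sigma$ and $\zeta$. We have not optimized the constants or the logarithms, and we report no experiments.

\section{Conclusion}
We studied quantized FL under a one-sided bound on the Laplacian of the loss. A random walk whose signs are tilted by a few quantized projections converges at a rate that involves neither the smoothness constant nor the dimension. Its numbers of rounds, samples and bits are optimal up to logarithmic factors. The exact logarithmic factors remain open.

\section*{Appendix}
\subsection{Proof of Theorem 1}
We begin with notation. Let $t=\eta^2$, let $Z\sim\mathcal N(0,I_d)$, and define
\begin{align*}
P_sq(x)&=\E q(x+\sqrt sZ),\qquad P=P_t,\\
Rq&=\int_0^\infty t^{-1}e^{-s/t}P_sq\,ds.
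\end{align*}
Thus $\E[q(X_m)\,|\,Y_m]=Rq(Y_m)$. Call $q$ \emph{regular} if it is smooth and bounded and each of its derivatives is bounded. On regular functions, $P$, $R$ and $\Delta$ commute. The heat equation and an integration by parts in $s$ give
\begin{align}
\partial_sP_sq=\tfrac12P_s\Delta q,\qquad R\big(q-\tfrac t2\Delta q\big)=q.\label{heat}
\end{align}

Fix a smooth, concave, nondecreasing $\phi$ with $\phi(s)=s$ for $s\le M$ and $\phi$ constant on $[2M,\infty)$. Put $h=\phi(f-f^*)$, so that $0\le h\le2M$. If $f$ is smooth, then $\Delta h=\phi'\Delta f+\phi''\|\nabla f\|^2\le H$. Mollifying $f$ and passing to the locally uniform limit gives $\Delta h\le H$ in distributions in general.

Convolutions of $h$ with compactly supported mollifiers are regular, take values in $[0,2M]$ and have Laplacian at most $H$. They converge to $h$ everywhere, and their gradients converge to $\nabla h$ almost everywhere. Applying (\ref{heat}) to them yields
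\begin{align}
Ph\le h+Ht/2,\qquad Rh\le h+Ht/2.\label{super}
\end{align}

\noindent\textbf{Lemma 1.} Let $q$ be regular, with $Ht/2\le q\le A:=2M+2Ht$ and $\frac t2\Delta q\le q$. Then $\sqrt{2t}\,R\|\nabla q\|\le\lambda q$.\\
Proof: Let $\chi(s)=s\ln(eA/s)$. On $(0,A]$ we have $\chi'\ge0$, $\chi(s)-s\chi'(s)=s$ and $\chi''(s)=-1/s$. Hence
\begin{align*}
\chi(q)-\tfrac t2\Delta\chi(q)&=\chi(q)-\chi'(q)\tfrac t2\Delta q+\frac{t\|\nabla q\|^2}{2q}\\
&\ge q+\frac{t\|\nabla q\|^2}{2q}\ge\sqrt{2t}\,\|\nabla q\|.
\end{align*}
Apply $R$ to both sides. By (\ref{heat}), the left side becomes $\chi(q)\le q\ln(2eA/(Ht))=\lambda q$. \hfill$\square$

The next lemma takes the place of smoothness. It bounds the gradient discrepancy by the decrease caused by two unbiased random steps.

\noindent\textbf{Lemma 2.} Let $u=h-RPh+2Ht$. Then, everywhere,
\begin{align*}
\eta\,R\|\nabla h-\nabla Ph\|\le3\lambda u.
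\end{align*}
Proof: By mollification, it suffices to treat regular $h$. Indeed, the kernel of $R$ has a density, so Fatou's lemma applies on the left, and bounded convergence applies on the right. Define
\begin{align*}
p=h-Rh+Ht,\qquad k=R(h-Ph+Ht).
\end{align*}
By (\ref{super}), the functions $p$, $k$ and $Pp$ take values in $[Ht/2,A]$. By (\ref{heat}),
\begin{align*}
p-\tfrac t2\Delta p&=Ht-\tfrac t2\Delta h\ge0,\\
k-\tfrac t2\Delta k&=h-Ph+Ht\ge0.
\end{align*}
Applying $P$ to the first line gives the same inequality for $Pp$. So Lemma 1 applies to all three functions. Moreover, $\partial_sP_sp=\frac12P_s\Delta p\le P_sp/t$, which gives $Pp\le ep$. Finally,
\begin{align*}
p+k=u,\qquad p+k-Pp=h-Ph+Ht.
\end{align*}
Therefore
\begin{align*}
\sqrt{2t}\,R\|\nabla h-\nabla Ph\|\le\lambda(p+k+Pp)\le(1+e)\lambda u,
\end{align*}
and $(1+e)/\sqrt2<3$. \hfill$\square$

The next two lemmas concern one round, conditionally on the history up to $X_m$. Put $\bar g=\frac1n\sum_i\tilde g_i$, $c_j^*=\langle\bar g,Z_j\rangle$, and
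\begin{align*}
a=\frac{\kappa\,\bar g}{\max\{\rho(c^*),\|\bar g\|\}}.
\end{align*}
Then $\|a\|\le\kappa$, and $a$ is independent of $Z_0$.

\noindent\textbf{Lemma 3.} $M\,\E|\psi(c)-\langle a,Z_0\rangle|\le Ht$.\\
Proof: For $b>0$ we have
\begin{align}
(|x|-b)_+\le x^2/(4b).\label{excess}
\end{align}
Since $\E\langle\tilde g_i,Z_j\rangle^2\le G^2$, clipping and rounding together give $\E|c_j-c_j^*|\le2\alpha$. On $\rho\ge\beta$, the map $(c_0,\rho)\mapsto[\kappa c_0/\rho]_{-1}^1$ is $(1/\beta)$-Lipschitz in each argument. Also, $\rho(c)$ is $2$-Lipschitz in the $\ell_1$ norm. Thus
\begin{align*}
\E|\psi(c)-\psi(c^*)|\le4(J+1)\alpha/\beta=4e^{-\lambda}.
\end{align*}

Now condition on $\bar g,Z_1,\dots,Z_J$. If $\rho(c^*)\ge\|\bar g\|$, then $\psi(c^*)=[\langle a,Z_0\rangle]_{-1}^1$. Since $\langle a,Z_0\rangle$ is a centered Gaussian with variance at most $\kappa^2$, the mean clipping error is at most $\kappa e^{-1/(2\kappa^2)}\le e^{-\lambda}$. Otherwise, the mean of $|\psi(c^*)-\langle a,Z_0\rangle|$ is at most $2$. This second case requires a $\chi^2_J$ variable to fall below $J/4$. By the Chernoff bound, that has probability at most $(e^{3/4}/4)^{J/2}\le e^{-\lambda}$. The total error is at most $7e^{-\lambda}$, and $Me^{-\lambda}\le Ht/(4e)$. \hfill$\square$

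\noindent\textbf{Lemma 4.} Let $\gamma=\nabla f(X_m)$ and $\bar\sigma=\sigma/\sqrt{n\tau}$. Then
\begin{align*}
\E\langle a,\gamma\rangle\ge\frac\kappa6\big(\|\gamma\|-4\beta-8\bar\sigma\big).
\end{align*}
Proof: Given $\bar g$, the denominator of $a$ has mean at most $\beta+3\|\bar g\|$. By Jensen's inequality,
\begin{align*}
\E[\langle a,\bar g\rangle\,|\,\bar g]\ge\frac{\kappa\|\bar g\|^2}{\beta+3\|\bar g\|}\ge\frac\kappa3(\|\bar g\|-\beta).
\end{align*}
Since $\|a\|\le\kappa$, every fixed vector $\gamma'$ satisfies
\begin{align}
\E\langle a,\gamma'\rangle\ge\frac\kappa3\big(\|\gamma'\|-\beta-4\E\|\bar g-\gamma'\|\big).\label{align}
\end{align}
Assumptions 2 and 3 give $\frac1n\sum_i\E\|g_i-\gamma\|^2\le\varsigma^2$.

Suppose first that $\|\gamma\|\le G/2$. By (\ref{excess}),
\begin{align*}
\|\tilde g_i-g_i\|\le(\|g_i-\gamma\|-G/2)_+\le\|g_i-\gamma\|^2/(2G).
\end{align*}
Hence $\E\|\bar g-\gamma\|\le\bar\sigma+\varsigma^2/(2G)\le\bar\sigma+\beta/4$, and (\ref{align}) with $\gamma'=\gamma$ proves the claim.

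If $\|\gamma\|>G/2$, let $\gamma'$ be its projection onto the ball of radius $G$. Projection is nonexpansive, so $\E\|\bar g-\gamma'\|\le\varsigma$. Since $\beta+4\varsigma\le G/4\le\|\gamma'\|/2$, inequality (\ref{align}) gives $\E\langle a,\gamma'\rangle\ge\kappa\|\gamma'\|/6$. Multiplying by $\|\gamma\|/\|\gamma'\|$ proves the claim. \hfill$\square$

We now combine the lemmas. Fix $Y_m$, and let
\begin{align*}
O=\tfrac12\big(h(X_m+\eta Z_0)-h(X_m-\eta Z_0)\big),
\end{align*}
so that $|O|\le M$. Averaging (\ref{update}) over the sign gives
\begin{align*}
\E h(Y_{m+1})=RPh(Y_m)-\E[\psi(c)\,O].
\end{align*}
The Gaussian identity $\E[Z\,h(x+\eta Z)]=\eta\nabla Ph(x)$ gives $\E[\langle a,Z_0\rangle O]=\eta\E\langle a,\nabla Ph(X_m)\rangle$. Using Lemma 3, and then Lemma 2 with $\|a\|\le1/(3\lambda)$, we obtain
\begin{align*}
&\E h(Y_{m+1})\\
&\quad\le h(Y_m)-u(Y_m)+3Ht-\eta\E\langle a,\nabla Ph(X_m)\rangle\\
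&\quad\le h(Y_m)+3Ht-\eta\E\langle a,\nabla h(X_m)\rangle.
\end{align*}
Since $\nabla h=\phi'\nabla f$ with $0\le\phi'\le1$, Lemma 4 and $\beta=\lambda\eta H$ yield, after taking full expectations,
\begin{align}
\E h(Y_{m+1})\le{}&\E h(Y_m)-\frac\eta{18\lambda}\E\|\nabla h(X_m)\|\nonumber\\
&+\frac\eta{18\lambda}(58\lambda\eta H+8\bar\sigma).\label{tosum}
\end{align}
Sum over $m$, and use $h\ge0$ and $h(Y_0)\le D$. Since $\nabla h=\nabla f$ where $f\le f^*+M$, this proves (\ref{main}).

For $m<K$, inequalities (\ref{super}) and (\ref{tosum}) also give
\begin{align*}
\E h(X_m)\le\E h(Y_m)+Ht/2\le\eta K\mathcal B/(18\lambda).
\end{align*}
Since $h\ge M$ where $f>f^*+M$, Markov's inequality proves (\ref{level}). The message length follows from (\ref{length}) and $G/\alpha=4(1+2\varsigma/\beta)^2(J+1)e^\lambda$. \hfill$\square$

\subsection{Proof of Theorem 2}
Symbols defined in this part are local to it, and $C$ denotes absolute constants. We use a chain of hidden random directions and a soft projection, as in \cite{carmon,arjevani}. Those instances have dimension polynomial in $1/\epsilon$. To keep the Laplacian small, we arrange the chain along a binary tree whose nodes on one level share their coordinates.

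Let $\ell\ge2$, $T_0=2^\ell-1$ and $x=(z_1,\dots,z_\ell)\in(\R^r)^\ell$. Let $v_1,\dots,v_{T_0}$ be independent uniform unit vectors in $\R^r$, called \emph{keys}. The level of $j$ is the integer $k=k(j)$ such that $j$ is an odd multiple of $2^{k-1}$. Write $y_j=z_{k(j)}$, $s(z)=\sqrt{1+\|z\|^2}$ and $\rho_k=2^{k/2}$. Fix a smooth nondecreasing $\Theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\begin{align*}
\omega_j&=\langle v_j,y_j\rangle-s(y_j)/8,\qquad\theta_j=\Theta(\omega_j/\rho_{k(j)}-1),\\
\Gamma_k(w)&=4\int_0^w\Theta(8y)\big(1-\Theta(y/\rho_k-2)\big)\,dy.
\end{align*}
The function $\Gamma_k$ is nondecreasing, vanishes on $(-\infty,0]$, has slope $4$ on $[1/8,2\rho_k]$, and is at most $12\rho_k$. We say that $x$ \emph{hits} $j$ if $\omega_j(x)\ge0$.

Let $A_0=2$ and $A_k=2A_{k-1}+12\rho_k$, so that $A_k\le32\cdot2^k$. We attach a function to each dyadic interval of $\{0,\dots,T_0\}$. For the leaves, put $\Phi_{\{T_0\}}=0$ and
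\begin{align*}
\Phi_{\{j-1\}}=1+\langle v_j,y_j\rangle/s(y_j),\qquad1\le j\le T_0.
\end{align*}
If $I$ has size $2^k$ with $k\ge1$, left half $I_0$ and right half $I_1$, then its \emph{node} $j=\min I_1$ has level $k$. Put
\begin{align*}
\Phi_I=(1-\theta_j)\Phi_{I_0}+\theta_j(\Phi_{I_1}+A_{k-1})+\Gamma_k(\omega_j).
\end{align*}
By induction, $0\le\Phi_I\le A_k$. In particular, the coefficient of $\theta_j$ satisfies
\begin{align}
0\le\Phi_{I_1}+A_{k-1}-\Phi_{I_0}\le32\rho_k^2.\label{jump}
\end{align}
The hard function is $F=\sum_ks(z_k)-\Phi_{\{0,\dots,T_0\}}$.

\noindent\textbf{Lemma 5.} We have $F(0)-\inf F\le32\cdot2^\ell$ and $\|\nabla^2F\|\le C_1$ for an absolute constant $C_1$. If $\|\nabla F(x)\|\le1/5$, then $x$ hits $T_0$.\\
Proof: The gap bound follows from $F(0)\le\ell$ and $F\ge\ell-A_\ell$.

For the Hessian, let $\partial$ denote the derivative along a unit vector whose blocks have norms $a_1,\dots,a_\ell$. For $j$ of level $k$, we have $|\partial\omega_j|\le2a_k$ and $|\partial^2\omega_j|\le a_k^2/s(y_j)$. Where $\theta_j$ is not locally constant, $s(y_j)\ge\omega_j\ge\rho_k$. Hence, for $i=1,2$,
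\begin{align*}
|\partial^i\theta_j|\le C(a_k/\rho_k)^i,\qquad|\partial^i\Gamma_k(\omega_j)|\le Ca_k^i.
\end{align*}
Let $p_k$ and $q_k$ be the suprema of $|\partial\Phi_I|$ and $|\partial^2\Phi_I|$ over $x$ and $|I|=2^k$. Then $p_0,q_0\le C$, and (\ref{jump}) gives
\begin{align*}
p_k&\le p_{k-1}+Ca_k\rho_k,\\
q_k&\le q_{k-1}+Ca_kp_{k-1}/\rho_k+Ca_k^2.
\end{align*}
Consequently,
\begin{align*}
q_\ell\le C+C\sum_ka_k2^{-k/2}+C\sum_{l\le k}a_ka_l2^{-(k-l)/2},
\end{align*}
which is bounded because $\sum_ka_k^2=1$. The Hessian of $\sum_ks(z_k)$ has norm at most one.

For the last claim, suppose $\|\nabla F(x)\|\le1/5$, and descend from the root. At a node $j$ of level $k$, go left if $\omega_j<1/8$ and right if $\omega_j>2\rho_k$. In these two cases $\theta_j$ is locally $0$ or locally $1$. So, once we reach $I$, the function $F$ agrees near $x$ with $\sum_ks(z_k)-\Phi_I$, up to a constant and the $\Gamma$ terms of the ancestors. Those terms involve only blocks of higher level.

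The descent cannot stop at an inner node. Suppose that $\omega_j\in[1/8,2\rho_k]$ at the node $j$ of $I$, and differentiate in $z_k$ along $v_j$. Then $\partial s\le1$, $\partial\omega_j\ge7/8$ and $\partial\theta_j\ge0$. The functions $\Phi_{I_0}$ and $\Phi_{I_1}$ depend on $z_k$ only through the leaf $\{j-1\}$, which enters with a nonnegative weight. Writing $\gamma=\langle v_j,z_k\rangle/s(z_k)$, the derivative of this leaf is $(1-\gamma^2)/s\ge0$. With (\ref{jump}), we get $\partial F\le1-4\cdot7/8<-1$, a contradiction.

Suppose the descent ends at a leaf $\{j-1\}$ with $j\le T_0$. Then it turned left at the node $j$, so $\omega_j<1/8$ and $\gamma<1/4$. Near $x$, the terms of $F$ that involve $z=y_j$ are $s-\Gamma_k(\omega_j)-\gamma$. Differentiate along the vector $v_j-z/s$, which has norm at most $2$. Using $\gamma^2\le1-s^{-2}$, we find
\begin{align*}
\partial s&=\gamma-1+s^{-2},\qquad\partial\omega_j\ge1-9\gamma/8>0,\\
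\partial\gamma&=(1-\gamma^2-\gamma s^{-2})/s\ge(1-\gamma)s^{-3}.
\end{align*}
Thus $-\partial F\ge\frac34-s^{-2}+\frac34s^{-3}>\frac25$, the minimum being at $s=9/8$. This contradicts $\|\nabla F(x)\|\le1/5$. The descent therefore ends at $\{T_0\}$, and its last turn shows that $\omega_{T_0}>0$. \hfill$\square$

The oracle returns $\nabla\tilde F(x)$. Here $\tilde F$ is obtained from $F$ by replacing each $v_j$, \emph{in the leaves only}, with a noisy copy $v_j+\delta_j$. The $\delta_j\sim\mathcal N(0,(S_0/r)I_r)$ are independent across keys, clients and time steps. Let $\mathsf O_j$ be the modified oracle in which $\theta_i$ and $\Gamma_{k(i)}(\omega_i)$ are replaced by zero for all $i\ge j$.

\noindent\textbf{Lemma 6.} The oracle is unbiased and has variance at most $C_2S_0$ for an absolute constant $C_2$. It agrees with $\mathsf O_j$ at points that hit no index $i\ge j$. The oracle $\mathsf O_j$ does not depend on the keys after $v_j$. It depends on $v_j$ only through the noisy copy, and for $j\ge2$ only at points that hit $j-1$.\\
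Proof: Let $w_j$ be the product of the factors $\theta$ or $1-\theta$ on the path to the leaf $\{j-1\}$. Then
\begin{align*}
F-\tilde F=\sum_jw_j\langle\delta_j,y_j\rangle/s(y_j).
\end{align*}
The path weights on each level sum to one. Hence $\sum_jw_j\le1$ and $\sum_j\|\nabla w_j\|\le\sum_kC/\rho_k\le C$. The gradient of the display has mean zero and second moment at most $S_0\sum_j(w_j+\|\nabla w_j\|)^2\le C_2S_0$. The other claims hold because $\theta_i$ and $\Gamma_{k(i)}(\omega_i)$ vanish near any point that does not hit $i$, and because $w_{i+1}$ contains the factor $\theta_i$. \hfill$\square$

Count the output of the protocol as a query at step $N+1$. Let $t_j$ be the first step at which some query hits $j$. Let $\mathcal G$ be the event that $t_{j-1}<t_j$ for every $j\ge2$ with $t_j<\infty$. For $2\le j\le T_0$, \emph{phase} $j$ consists of the steps $t_{j-1},\dots,t_j-1$, each with the round that follows it, if any. Call the phase \emph{$(m,b)$-cheap} if $\mathcal G$ holds, $t_j<\infty$, the phase has at most $m$ steps, and at most $b$ distinct clients write during it.

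\noindent\textbf{Lemma 7.} $\Prob(\mathcal G^c)\le T_0n(N+1)e^{-r/128}$. If $(b+1)m\le S_0/256$, then each phase is $(m,b)$-cheap with probability at most $nme^{-r/512}$.\\
Proof: Hitting $j$ requires $\langle v_j,y_j\rangle>\|y_j\|/8$. By the spherical cap bound, a point independent of $v_j$ hits $j$ with probability at most $e^{-r/128}$.

If $\mathcal G$ fails, consider the earliest violation $t_j\le t_{j-1}$. No index $i\ge j-1$ is hit before step $t_j$. By Lemma 6, the queries through that step are those of the run with $\mathsf O_{j-1}$, which is independent of $v_j$. A union bound over $j$ and the queries proves the first claim.

On $\mathcal G$, the true run agrees with the run with $\mathsf O_j$ through the queries of step $t_j$, so we study the latter run. Fix all randomness except $v_j$ and the noise added to it. By Lemma 6, this fixes $t_{j-1}$ and the history through the queries of that step. Let $W_i$ be the block of noisy copies of $v_j$ that client $i$ receives in steps $t_{j-1},\dots,t_{j-1}+m-1$.

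Fix a client $i$. We simulate its next $m$ queries by reading $W_i$, and by reading another block only when its owner is first called to write. We stop if more than $b$ distinct clients are called. At most $b+1$ blocks are read. Given $v_j$ and the blocks read so far, the unread blocks remain independent with their original common law. Hence, jointly with $v_j$, the simulated queries are distributed as a fixed function of $(b+1)m$ independent $\mathcal N(v_j,(S_0/r)I_r)$ vectors.

Compare this with the law under which these vectors have mean zero. Under that law the queries are independent of $v_j$, and the likelihood ratio has second moment $\exp((b+1)mr/S_0)\le e^{r/256}$. By the Cauchy--Schwarz inequality, each simulated query hits $j$ with probability at most $(e^{r/256}e^{-r/128})^{1/2}=e^{-r/512}$. In a cheap phase, one of the at most $nm$ simulated queries hits $j$. \hfill$\square$

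To finish, give every client the loss $f(x)=(5\epsilon/a)F(ax)$ with $a=\Lambda/(5C_1\epsilon)$, and scale the oracle in the same way. Take $S_0=S/(25C_2)$, and let $\ell$ be the largest integer with $800C_12^\ell\le T$. Then $f$ is $\Lambda$-smooth, its gap is at most $D$, and the variance is at most $\sigma^2$. The number of phases is $T_1=T_0-1=\Theta(T)$.

Take $r=\lceil C\ln(2+nN+T)\rceil$ with $C$ large. For large $C_*$ we have $\ell\ge2$ and $r\ell\le\mu^2\le d$. We let $f$ be constant in the remaining coordinates, so that $\Delta f\le r\ell\Lambda\le H$.

Put $m=\lfloor4N/T_1\rfloor$. Put $b=0$ if $K\le T_1/4$, and $b=\min\{n,\lfloor4B/T_1\rfloor\}$ otherwise. If the protocol succeeds and $\mathcal G$ holds, all phases are completed, by Lemma 5. At most a quarter of them have more than $m$ steps, and at most a quarter have more than $b$ writers. So at least half are cheap. If $(b+1)m\le S_0/256$, then Lemma 7 and Markov's inequality bound the success probability, averaged over the keys, by
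\begin{align*}
T_0n(N+1)e^{-r/128}+2nme^{-r/512}<2/3,
\end{align*}
a contradiction. Hence $b+1>S_0T_1/(1024N)$. For small $c_*$, the right side is at least $2$, and so
\begin{align*}
b\ge\frac{S_0T_1}{2048N}\ge1.
\end{align*}
By the definition of $b$, this gives $K>T_1/4$, $n\ge b$ and $B\ge T_1b/4$. These are the three bounds in (\ref{lower}). \hfill$\square$

\subsection{Proof of Proposition 1}
By \cite[Theorem 1 and its proof]{arjevani}, there are an $L$-smooth $f_0$ on some $\R^{d_0}$ and an unbiased oracle $g_0$ of variance at most $\sigma^2$ for which every zero-respecting method needs $\Omega(LD\sigma^2/\epsilon^4)$ samples to succeed with probability above $1/2$. The function $f_0$ is a rescaled sum of uniformly bounded terms, and its values lie in an interval of length $\mathcal O(D)$. Shift it so that $D\le f_0\le CD$. Then $\|\nabla f_0\|^2\le2CLD$.

For $y\in\R^k$, put $\varrho=L\|y\|^2/D$ and $f(x,y)=f_0(x)e^{-\varrho/2}$. Use the oracle $(e^{-\varrho/2}g_0,\nabla_yf)$. Uniformly in $k$, the function $f$ is $\mathcal O(L)$-smooth with gap $\mathcal O(D)$, and
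\begin{align*}
\Delta f\le Le^{-\varrho/2}\big(d_0+(\varrho-k)f_0/D\big).
\end{align*}
This is nonpositive for $\varrho\le k-d_0$. For larger $\varrho$, it is at most $Le^{-\varrho/2}(d_0+C\varrho)$, which is below $H$ once $k$ is large. A zero-respecting method keeps $y=0$, where the problem coincides with that for $f_0$. Dividing $L$ and $D$ by absolute constants completes the proof. \hfill$\square$

\end{document}
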